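# Exact identification of invariance-frequencies by Lasso-type contrastive learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning with an $L_1$ distance has been observed to sort the coordinates of a representation by how they respond to augmentations. Koyama, Miyato and Fukumizu (2022) called the resulting blocks invariance-frequencies. Under a strong transitivity assumption, they proved that two representations that already have this structure agree block by block. Whether a trainable loss finds the blocks was left open.

In this paper, we show that such a loss finds them exactly, under nonlinear mixing and from unlabeled pairs. On a finite data space, we give a Lasso-type loss whose minimizers all identify the frequencies, provided that for any two frequencies some augmentation family fixes the first and moves the second. If this condition fails, no method can identify them. The encoder is not assumed to be invertible or invariance-adapted, and identification stays exact under all sufficiently small perturbations of the pair distribution. We also determine when the two losses proposed by Koyama et al. succeed. The SimCLR form needs negatively dependent invariances, and the Shannon form on $\mathbb R^n$ needs all frequencies to be moved equally often.

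## 1 Introduction

Contrastive learning trains an encoder to bring two views of one observation together while keeping unrelated observations apart (Chen et al., 2020). Wang and Isola (2020) described it as a balance between alignment and uniformity. Von Kügelgen et al. (2021) showed that it can isolate the content, which is the part of the latent variable that no augmentation changes.

Koyama et al. (2022) proposed a finer decomposition, grouping the latent coordinates by the set of augmentations that fix them. Their uniqueness result (Proposition 2.3 there) states that these groups are block identifiable if, for each group, the augmentations fixing it are transitive on all the others. The competing representation is assumed to be invertible and invariance-adapted. The result therefore does not apply to a trained encoder until one knows that training produces the structure. For this they offered experiments and a linear $L_0$ result, leaving the nonlinear case and a trainable objective open.

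In this research, we replace the assumption that the competitor is invariance-adapted by the assumption that it minimizes a Lasso-type loss. We treat three choices of the anti-degeneration term and obtain a necessary and sufficient condition for each. For the first choice, the condition is the one under which the frequencies are identifiable at all.

## 2 Identification of invariant spaces with $L_1$ contrastive learning

### 2.1 Frequencies and positive pairs

Let $g:V_1\times\dots\times V_m\to\mathcal X$ be an unknown bijection, with $m\ge2$, and let $\mathcal T_1,\dots,\mathcal T_K$ be families of augmentations. We assume that each family fixes some factors and is transitive on the rest. That is, there are unknown sets $S_a\subset[m]$ such that, for all $z$,

$$\{T(g(z)):T\in\mathcal T_a\}=\{g(y):y_k=z_k\text{ for all }k\notin S_a\}.\tag{1}$$

We merge factors that belong to exactly the same sets $S_a$, so that the $V_k$ are the *invariance-frequencies*. The assumption of Koyama et al., with $T$ allowed to depend on the two points it connects, supplies the special case $S_a=[m]\setminus\{a\}$.

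Except in Theorem 2.5, each $V_k$ is a finite set with $q_k\ge2$ elements. We put $q=\min_kq_k$ and $\bar q=\max_kq_k$.

To form a positive pair $(X,X')$, we draw $X$ uniformly from $\mathcal X$, choose family $a$ with probability $w_a>0$, and draw $X'$ uniformly from $\{T(X):T\in\mathcal T_a\}$. This construction uses no knowledge of $g$. Any data distribution with full support, however dependent its factors, leads to the same law once each distinct point and view is counted once.

In latent terms, $X=g(Z)$ and $X'=g(Z^S)$. Here $S=S_a$ is a random set, and $Z^S$ is $Z$ with the factors in $S$ redrawn independently. Our conditions involve

$$p_k=\mathbb P(k\in S),\qquad \gamma=\min_{k\ne l}\mathbb P(k\notin S,\ l\in S).$$

We call the frequencies *non-nested* if $\gamma>0$.

### 2.2 Lasso-type objectives

An encoder is any map $h=(h_1,\dots,h_N)$ on $\mathcal X$ whose outputs $h_i$ take values in Euclidean spaces. For a temperature $\tau>0$, set

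$$d_h(x,y)=\frac1\tau\sum_{i=1}^N\|h_i(x)-h_i(y)\|_2 .$$

This is the Lasso distance for scalar outputs and the group Lasso distance otherwise. The losses of Koyama et al. have the form

$$L(h)=\mathbb E\,d_h(X,X')-H(h),\tag{2}$$

where $H$ prevents degeneration. The loss does not use the label $a$. With $X^-$ an independent copy of $X$, we consider

$$H_\alpha(h)=\frac1\alpha\mathbb E\,d_h(X,X^-)^\alpha\quad(0<\alpha<1),$$

$$H_{\rm sim}(h)=-\mathbb E_{X'}\log\mathbb E_{X^-}e^{-d_h(X',X^-)},$$

and the differential entropy $H_{\rm Sh}$ of $h(X)$. The last two are the choices of Koyama et al.

On finite spaces we minimize over all encoders of a fixed width $N\ge\sum_kq_k^2$. The learner thus needs only an upper bound on this sum, while $\mathcal X$ has $\prod_kq_k$ points.

**Definition 2.1.** An encoder $h$ *identifies the frequencies* if, after discarding constant outputs and reordering the rest,

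$$h(g(z))=(\phi_1(z_1),\dots,\phi_m(z_m)),$$

where each $\phi_k$ consists of a set of outputs and is injective.

Such an encoder is injective and invariance-adapted. The $\phi_k$ are the invertible maps between blocks that block identifiability requires.

### 2.3 Uniqueness of the learned representation

The following is our main result.

**Theorem 2.2.**

1. *Suppose that the frequencies are non-nested and $1-\alpha<\gamma(q-1)$. Then the loss (2) with $H=H_\alpha$ has minimizers, and every minimizer identifies the frequencies.*
2. *Suppose that $\gamma=0$. Then there is another bijection $\tilde g$ satisfying (1) with the same families and sets $S_a$, and generating the same pairs, such that no encoder identifies the frequencies of both $g$ and $\tilde g$.*

If $\gamma>0$, then $\gamma\ge\min_aw_a$. Any $\alpha\in(1-\min_aw_a,\,1)$ therefore gives a single loss that succeeds on every identifiable instance.

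The mechanism is as follows. An $L_1$ distance is a weighted sum of cuts of the data space. A cut that mixes two frequencies is exposed to the augmentations of both, so it pays extra alignment loss. We show that the extra reward it gets from $H_\alpha$ is smaller. Because this inequality is strict, the result is also stable.

**Proposition 2.3 (Informal).** *In the setting of Theorem 2.2(1), the mixing in an encoder is at most linear in its excess loss, with a constant independent of the width. Moreover, identification remains exact for every pair distribution sufficiently close to the one above.*

The perturbed distribution may have dependent factors and need not have any exact invariance. Appendix B gives the formal version.

For the SimCLR term, non-nestedness is not enough.

**Theorem 2.4.** *Let $H=H_{\rm sim}$ and $0<p_k<1$ for all $k$. Consider the negative dependence condition*

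$$\mathbb P(S\cap J=\emptyset)\le\prod_{k\in J}(1-p_k)\qquad\text{for all }J\subset[m],\ |J|\ge2.\tag{3}$$

1. *If (3) holds, then minimizers exist and all of them identify the frequencies.*
2. *If (3) fails and the $q_k$ have a common divisor greater than one, then no minimizer identifies them.*
3. *If the events $\{k\in S\}$ are independent, then the conclusion of part 1 holds for every law of $X$ with full support, with no reweighting.*

We finally turn to the continuous setting. Let $V_k=\mathbb R^{n_k}$, let the $Z_k$ be independent with arbitrary atomless laws, and let $Z^S$ redraw factors from these laws. The map $g$ and the encoders are Borel, and statements about them hold up to null sets. We set $L=+\infty$ if the alignment term is infinite or $h(X)$ has no density.

**Theorem 2.5.** *Let $H=H_{\rm Sh}$, take $N\ge m$ scalar outputs, and assume $p=\min_kp_k>0$.*

1. *An encoder minimizes (2) if and only if its outputs are independent logistic variables of scale $\tau/(2p)$, each a function of one frequency $Z_k$ with $p_k=p$.*
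2. *A minimizer among injective encoders exists if and only if $p_1=\dots=p_m$. In that case every such minimizer identifies the frequencies.*

In particular, the pattern $S_a=[m]\setminus\{a\}$ of Koyama et al., sampled with equal weights, meets the conditions of all three theorems.

## 3 Related works

Several works identify latent blocks from invariances. Shu et al. (2020) give rules for combining invariances, and Eastwood et al. (2023) use separate embedding spaces for different augmentations. Yao et al. (2024) identify shared blocks and their intersections for dependent latents, using known groups of views and an $L_0$ criterion on selectors.

The closest nonlinear counterpart of the $L_0$ result of Koyama et al. is Theorem 4.1 of Cao et al. (2026). It minimizes a Hamming weight over smooth invertible charts, subject to exact invariance in labeled environments. It also covers nested patterns of scalar factors. This does not conflict with Theorem 2.2(2), because a measure-preserving diffeomorphism of an interval is the identity or a reflection. Locatello et al. (2020), whose resampling model we use, and Li et al. (2025) treat unlabeled pairs by comparing generative models that reproduce the pair distribution exactly.

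We do not subsume these results in their smooth settings. Our advance is that Theorem 2.2 obtains the blocks from an unconstrained $L_1$ loss, with no labels, selectors or invertibility constraint. By Proposition 2.3, it does so on an open set of pair distributions.

For $L_1$ objectives, Zimmermann et al. (2021) and Klindt et al. (2021) prove identification when the latent conditional belongs to the Laplace-type family built into the loss. Matthes et al. (2023) extend this to other distance-based conditionals. Theorem 2.4(3) uses their idea of matching the conditional. Our other results require no such match. Hu and Huang (2023) prove global identifiability for an $\ell_1$ and volume criterion under linear mixing. Gilligan-Lee et al. (2026) bound how strongly partially preserved factors can be encoded, without characterizing minimizers.

Our tools are classical. The cut cone and the splitting of $\ell_1$ embeddings of product metrics are treated by Deza and Laurent (1997). The orthogonal decomposition is that of Efron and Stein (1981). Lemma B.1 is an elementary relative of the theorem of Friedgut, Kalai and Naor (2002), and strict dual certificates are standard for the Lasso (Wainwright, 2009). The extremal property of the logistic law is also known (Hosking, 2007).

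## 4 Examples

### 4.1 Transitive case

Table 1 applies the three criteria to several sampling schemes.

| Law of $S$ | $H_\alpha$, $\alpha$ near 1 | $H_{\rm sim}$ | $H_{\rm Sh}$ |
|---|---|---|---|
| All but one frequency moved | yes | yes | iff rates are equal |
| Exactly one frequency moved | yes | yes | iff rates are equal |
| Frequencies moved independently | yes | yes | iff rates are equal |
| $\emptyset,\{1\},\{2\},\{1,2\}$ with weights $3:1:1:3$ | yes | no | yes |
| Nested | no | no | no |

*Table 1. Whether identification holds, assuming $0<p_k<1$. The finite columns take all $q_k$ equal. The last column concerns injective encoders in the continuous model.*

The frequencies are non-nested exactly when the sets $\{a:k\in S_a\}$ form an antichain. Theorem 2.2 thus handles as many as $\binom K{\lfloor K/2\rfloor}$ frequencies with $K$ families, whereas the first row uses one family per frequency.

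### 4.2 Non-transitive case

Augmentations such as small rotations and small hue shifts are not transitive in one step. If they are applied one at a time, their step distributions are immaterial.

**Proposition 4.1.** *Let the $V_k$ be finite abelian groups, let $Z$ be uniform, and let $X'=g(Z+\xi)$. Suppose that $\xi$ is independent of $Z$, has at most one nonzero component, and has support generating $\prod_kV_k$. Then for every $\alpha\in(0,1)$, the loss (2) with $H_\alpha$ has minimizers, and all of them identify the frequencies.*

## 5 Conclusion

We have shown that the invariance-adapted structure can be derived from a Lasso-type loss. For finite models satisfying (1), one such loss recovers the frequencies whenever any method can. The SimCLR and Shannon terms have sharp and different limitations.

Our results concern population losses and do not address training dynamics. The amplitudes that $H_\alpha$ assigns to different frequencies can differ greatly, and we have not estimated the perturbation radius in Proposition 2.3. We also leave open whether a single loss can handle all non-nested patterns on continuous spaces.

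## A Proof of Theorem 2.2

Throughout the appendices we identify $\mathcal X$ with $\prod_kV_k$ through $g$. We first prepare three lemmas.

Since the $Z_k$ are independent, every square-integrable $F$ has an orthogonal decomposition $F=\sum_{J\subset[m]}F_J$. The component $F_J$ depends only on $z_J$ and has mean zero in each variable in $J$ (Efron and Stein, 1981). Averaging over the variables in $S$ annihilates $F_J$ if $S$ meets $J$ and preserves it otherwise. Hence

$$\mathbb E\big(F(Z)-F(Z^S)\big)^2=2\sum_{J\ne\emptyset}\lambda_J\|F_J\|^2,\qquad\lambda_J=\mathbb P(S\cap J\ne\emptyset).\tag{4}$$

Put $W(F)=\sum_{|J|\ge2}\|F_J\|^2$. For a real function $f$, write $F^u=\mathbf 1\{f>u\}$, so that

$$|f(z)-f(y)|=\int_{\mathbb R}\big(F^u(z)-F^u(y)\big)^2\,du.\tag{5}$$

**Lemma A.1.** *In both the finite and the continuous model, if $W(F^u)=0$ for almost every $u$, then $f$ is almost surely a function of one frequency.*

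*Proof.* For such $u$, the variable $F^u(Z)$ is a constant plus a sum of bounded independent variables $F^u_{\{k\}}(Z_k)$. If two of these were nonconstant, the support of the sum would have at least three points. So $F^u$ depends on one frequency.

Two nested events with probabilities in $(0,1)$ cannot be independent. All the nonconstant $F^u$ under consideration therefore depend on the same frequency. A countable dense set of these levels determines $f$. ∎

Now let $\mathcal X$ be finite. The *cut* of $A\subset\mathcal X$ is $\delta_A(z,y)=(\mathbf 1_A(z)-\mathbf 1_A(y))^2$. Let $\mathcal C$ be the convex cone generated by the cuts.

Call a cut *pure* if $\mathbf 1_A$ depends on at most one frequency. By Lemma A.1, this is equivalent to $W(\mathbf 1_A)=0$. Call $d\in\mathcal C$ *additive* if it is a nonnegative combination of pure cuts.

**Lemma A.2.** *Every $d_h$ belongs to $\mathcal C$. Every additive $d$ equals $d_h$ for an encoder using fewer than $\sum_kq_k^2$ outputs. If $d_h$ is additive and positive off the diagonal, then $h$ identifies the frequencies.*

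*Proof.* The first claim follows from (5) and the identity $\|v\|_2=\sqrt{\pi/2}\,\mathbb E|\theta\cdot v|$ for a standard Gaussian vector $\theta$.

The pure cuts of frequency $k$ lie in a space of dimension $\binom{q_k}2$. By Carathéodory's theorem for cones, an additive $d$ is a nonnegative combination of at most $\sum_k\binom{q_k}2$ cuts. Each weighted cut is realized by one output, which proves the second claim.

For the third claim, consider the linear functional

$$\Gamma(d)=\sum_k\mathbb E\,d(Z,Z^{\{k\}})-\mathbb E\,d(Z,Z^{[m]}).$$

By (4),

$$\Gamma(\delta_A)=2\sum_{J\neq\emptyset}(|J|-1)\|(\mathbf 1_A)_J\|^2.$$

This is zero for pure cuts and positive for all others. So if $d_h$ is additive, then $\Gamma(d_h)=0$, and for each $i$ the set $\{\theta\cdot h_i>u\}$ is pure for almost all $(\theta,u)$.

By Lemma A.1, almost every $\theta$ lies in one of the $m$ linear subspaces $\{\theta:\theta\cdot h_i\text{ depends only on }z_k\}$. One of them must be the whole space, so $h_i$ depends on one frequency. Positivity of $d_h$ on pairs differing only in $z_k$ then makes $\phi_k$ injective. ∎

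For $H_\alpha$ and $H_{\rm sim}$, the loss is a function $L(d)$ of $d=d_h$, defined on all of $\mathcal C$. It is strictly convex whenever $X$ and $X'$ have full support. For $H_\alpha$, this follows from the strict concavity of $r^\alpha$. For $H_{\rm sim}$, log-sum-exp is strictly convex up to the addition of a constant to a row $d(z,\cdot)$, and $d(z,z)=0$ fixes that constant.

Our candidate minimizer has the form

$$d^\circ(z,y)=\sum_kt_k\mathbf 1\{z_k\ne y_k\},\qquad t_k>0.\tag{6}$$

It is additive, because $\mathbf 1\{z_k\ne y_k\}$ is half the sum of the cuts that single out one value of $V_k$. Both losses are differentiable at $d^\circ$. Let $s(A)$ denote the derivative of $L$ at $d^\circ$ in the direction $\delta_A$.

**Lemma A.3.** *Suppose that $s$ vanishes on pure cuts. Then every $d=\sum_Ac_A\delta_A$ with $c_A\ge0$ satisfies*

$$L(d)\ge L(d^\circ)+\sum_Ac_A\,s(A).\tag{7}$$

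*If $s\ge0$, then minimizers exist, satisfy $d_h=d^\circ$, and identify the frequencies. If $s(A)<0$ for some $A$, then no minimizer identifies them.*

*Proof.* Since $d^\circ$ is additive, the derivative in the direction $d^\circ$ is zero. So (7) is the tangent inequality for $L$, and it is strict unless $d=d^\circ$. The case $s\ge0$ now follows from Lemma A.2.

An identifying encoder has additive $d_h$, so its loss is at least $L(d^\circ)$ by (7). If $s(A)<0$, then $d^\circ+\epsilon\delta_A$ has smaller loss for small $\epsilon>0$. By Lemma A.2, it is realizable with $N$ outputs. ∎

**Proof of part 1.** Let $Y$ be an independent copy of $Z$, and let $D=\{k:Z_k\ne Y_k\}$. The events $\{k\in D\}$ are independent, with probabilities $1-1/q_k$. Write $t(D)=\sum_{k\in D}t_k$ and $\psi(r)=r^{\alpha-1}$, with the convention $\psi(0)=0$.

*Choice of $t$.* On distances of the form (6), the loss is

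$$\sum_kp_k(1-1/q_k)\,t_k-\frac1\alpha\mathbb E\,t(D)^\alpha .$$

Since $p_k\ge\gamma>0$ and $\alpha<1$, this has a minimizer on $[0,\infty)^m$. Every $t_k$ is positive there: because $\mathbb P(D=\{k\})>0$, raising $t_k$ from $0$ to $\epsilon$ gains order $\epsilon^\alpha$ at cost $O(\epsilon)$. Setting the partial derivatives to zero gives

$$\mathbb E\,\psi\big(t(D\setminus\{k\})+t_k\big)=p_k\qquad\text{for all }k.\tag{8}$$

*The derivative along a cut.* Define $\chi_k=1$ if $k\notin D$ and $\chi_k=-1/(q_k-1)$ if $k\in D$. Let $\chi_J=\prod_{k\in J}\chi_k$.

Averaging a mean-zero function on $V_k$ over the values other than $z_k$ multiplies its value at $z_k$ by $-1/(q_k-1)$. Given $D$, both $Z$ and $Y$ are uniform. Hence

$$\mathbb E\big[(F(Z)-F(Y))^2\mid D\big]=2\sum_J(1-\chi_J)\|F_J\|^2.$$

The derivative of $H_\alpha$ at $d^\circ$ along $\delta_A$ is $\mathbb E[\psi(t(D))\,\delta_A(Z,Y)]$. Together with (4), this gives

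$$s(A)=2\sum_{J\ne\emptyset}(\lambda_J-\kappa_J)\|(\mathbf 1_A)_J\|^2,\qquad\kappa_J=\mathbb E\big[\psi(t(D))(1-\chi_J)\big].$$

Since $1-\chi_k=\frac{q_k}{q_k-1}\mathbf 1\{k\in D\}$, equation (8) yields $\kappa_{\{k\}}=p_k=\lambda_{\{k\}}$. Thus $s$ vanishes on pure cuts.

*Mixed components.* Let $|J|\ge2$, and choose $k\in J$ with the smallest $t_k$. Put $J'=J\setminus\{k\}$ and $R=t(D\setminus\{k\})$. Averaging over the event $\{k\in D\}$ gives

$$\kappa_J-p_k=\mathbb E\big[\psi(t(D))\,\chi_k(1-\chi_{J'})\big]=\frac1{q_k}\mathbb E\big[(\psi(R)-\psi(R+t_k))(1-\chi_{J'})\big].$$

The integrand vanishes unless $D$ meets $J'$. In that case $R\ge t_k$ by the choice of $k$, and so

$$0\le\psi(R)-\psi(R+t_k)\le(2^{1-\alpha}-1)\,\psi(R+t_k)\le(1-\alpha)\,\psi(R+t_k).$$

Also $0\le1-\chi_{J'}\le q/(q-1)$. Using (8) again, we obtain

$$\kappa_J-p_k\le\frac{1-\alpha}{q-1}\,p_k\le\frac{1-\alpha}{q-1}.$$

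On the other hand,

$$\lambda_J-p_k=\mathbb P(k\notin S,\ S\cap J'\ne\emptyset)\ge\gamma.$$

Therefore

$$s(A)\ge2\gamma'\,W(\mathbf 1_A),\qquad\gamma'=\gamma-\frac{1-\alpha}{q-1}>0.\tag{9}$$

Lemma A.3 completes the proof. ∎

**Proof of part 2.** Choose $k\ne l$ such that $l\in S_a$ implies $k\in S_a$. Identify $V_k$ with $\mathbb Z/q_k$, fix $c\in V_l$, and define new coordinates by

$$\tilde z_k=z_k+\mathbf 1\{z_l=c\},\qquad\tilde z_j=z_j\quad(j\ne k).$$

Set $\tilde g(\tilde z)=g(z)$. If $k\in S_a$, the coordinates outside $S_a$ are unchanged. If $k\notin S_a$, then $l\notin S_a$, so these coordinates are transformed bijectively among themselves. In both cases the sets (1), and hence the pair law, are the same for $g$ and $\tilde g$.

A nonconstant function of $\tilde z_k$ depends on $z_k$. It also depends on $z_l$, since only constants are invariant under the cyclic shift. An encoder identifying the frequencies of $\tilde g$ has such an output, so it cannot identify those of $g$. ∎

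## B Proof of Proposition 2.3

**Proposition (Formal version).** *Assume the hypotheses of Theorem 2.2(1), and let $\gamma'$ be as in (9).*

1. *Every encoder with scalar outputs satisfies*

$$\frac1\tau\sum_{i=1}^N\min_k\mathbb E\big|h_i(X)-\mathbb E[h_i(X)\mid Z_k]\big|\le\frac{2\bar q\,(m+2\bar q^2)}{\gamma'}\big(L(h)-\min L\big).$$

2. *There is $\eta>0$, independent of $N$, with the following property. Replace the law of $(X,X')$ by any law within total variation distance $\eta$ of it, and draw $X^-$ from the new law of $X$. Then minimizers exist and all of them identify the frequencies.*

**Lemma B.1.** *For every $f:\mathcal X\to\mathbb R$, there is $k$ such that*

$$\mathbb E|f(Z)-f(Z^{[m]\setminus\{k\}})|\le4\bar q\,(m+2\bar q^2)\int W(F^u)\,du.$$

*Proof.* Let $F$ be $\{0,1\}$-valued, and put $e=4\bar q\,W(F)$. Fix $k$ and write $z=(a,y)$ with $a\in V_k$. For independent uniform $a,a',y,y'$,

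$$\mathbb E\big(F(a,y)-F(a',y)-F(a,y')+F(a',y')\big)^2=4\sum_{J\ni k,\,|J|\ge2}\|F_J\|^2\le4W(F).$$

Say that $y\sim y'$ if the columns $F(\cdot,y)$ and $F(\cdot,y')$ differ by a constant. If $y\not\sim y'$, the square above is at least one with conditional probability at least $1/\bar q$. So $\mathbb P(y\not\sim y')\le e$, and some equivalence class has probability at least $1-e$.

Within a class, the columns are either all constant or all equal to one nonconstant column. Hence at least one of the following holds.

- **(a)** For some $k$, $F$ agrees with a nonconstant $\{0,1\}$-valued function of $z_k$ outside an event of probability at most $e$.
- **(b)** For every $k$, redrawing $Z_k$ changes $F$ with probability at most $e$.

Apply this to each $F^u$, with $e_u=4\bar q\,W(F^u)$. Call $u$ *$k$-typical* if (a) holds with $k$ and $e_u<1/(2\bar q^2)$.

Two levels $u\le u'$ cannot be typical for different frequencies. If they were, their approximating functions would take the values $0$ and $1$ respectively with probability at least $1/\bar q^2>e_u+e_{u'}$. This contradicts $F^u\ge F^{u'}$.

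Let $k$ be the common index of the typical levels, or any index if there are none. Redrawing all factors except $Z_k$ changes $F^u$ with probability at most $2e_u$ at a typical level, at most $me_u$ in case (b), and at most $1\le2\bar q^2e_u$ otherwise. Integrate over $u$ and use (5). ∎

**Proof of part 1.** Equations (5), (7) and (9) give

$$L(h)-\min L\ge\frac{2\gamma'}\tau\sum_i\int W(\mathbf 1\{h_i>u\})\,du.$$

By Jensen's inequality,

$$\mathbb E\big|f(Z)-\mathbb E[f(Z)\mid Z_k]\big|\le\mathbb E|f(Z)-f(Z^{[m]\setminus\{k\}})|.$$

Now apply Lemma B.1 to each output. ∎

**Proof of part 2.** Let $P_n$ be any sequence of pair laws converging to the original one, with losses $L_n$. It suffices to prove the conclusion for all large $n$, simultaneously for all admissible widths.

By (4), the original law crosses every nontrivial cut with positive probability. So for large $n$, the alignment term is at least $c\|d\|_\infty$ on $\mathcal C$, for a fixed $c>0$. Since $H_\alpha\le\|d\|_\infty^\alpha/\alpha$ and $L_n(0)=0$, each $L_n$ has a minimizer $d_n$ on $\mathcal C$, and these minimizers are bounded. Each is unique, because the marginals have full support.

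Every limit point of $(d_n)$ minimizes $L$, so $d_n\to d^\circ$. In particular, $d_n$ is eventually positive off the diagonal, and the derivative $s_n(A)$ of $L_n$ at $d_n$ along $\delta_A$ converges to $s(A)$. By (9), for large $n$ we have $s_n(A)>0$ for all of the finitely many cuts that are not pure.

Write $d_n=\sum_Ac_A\delta_A$ with $c_A\ge0$. Optimality forces $s_n(A)=0$ whenever $c_A>0$. Thus $d_n$ is additive, and Lemma A.2 completes the proof. ∎

## C Proof of Theorem 2.4

In (6), choose $t_k\in(0,\infty)$ by

$$e^{-t_k}=\frac{p_k/q_k}{1-p_k+p_k/q_k}.$$

Then $e^{-d^\circ(z,y)}$ is a constant multiple of the symmetric kernel

$$M(z,y)=\prod_k\Big((1-p_k)\mathbf 1\{z_k=y_k\}+\frac{p_k}{q_k}\Big),$$

which redraws each factor independently with probability $p_k$.

Let $\mu$ be the law of $X$. The derivative of $H_{\rm sim}$ at $d^\circ$ along $\delta_A$ is $\mathbb E\,\delta_A(X',Y)$, where

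$$\mathbb P(Y=y\mid X')\propto\mu(y)M(X',y).$$

When $\mu$ is uniform, so is $X'$, and this conditional law is $M(X',\cdot)$. Applying (4) to both pair laws gives

$$s(A)=2\sum_{|J|\ge2}\Big(\prod_{k\in J}(1-p_k)-\mathbb P(S\cap J=\emptyset)\Big)\|(\mathbf 1_A)_J\|^2.$$

Part 1 follows from Lemma A.3.

For part 2, let $J$ violate (3) and let $r\ge2$ divide every $q_k$. Identify $V_k$ with $\mathbb Z/q_k$ and take

$$A=\Big\{z:\sum_{k\in J}z_k\equiv0\pmod r\Big\}.$$

Averaging $\mathbf 1_A$ over any one variable in $J$ gives the constant $1/r$. Its only nonconstant component is therefore $(\mathbf 1_A)_J\ne0$. Hence $s(A)<0$, and Lemma A.3 applies.

For part 3, the augmentation kernel is $M$ itself. By Bayes' rule, $(X',Y)$ has the same law as $(X',X)$ for every $\mu$ with full support. So $s\equiv0$, and Lemma A.3 applies again. ∎

## D Proof of Theorem 2.5

**Part 1.** Let $f$ be an output of an encoder with finite alignment term. Let $\Phi$ be its distribution function, and put $\sigma=\int\Phi(1-\Phi)\,du$.

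For $|J|\ge2$ we have $\lambda_J>p$. Indeed, each event $\{k\in S\}$ has probability at least $p$, and no two of these events coincide almost surely. Equations (4) and (5) therefore give

$$\mathbb E|f(Z)-f(Z^S)|\ge2p\int\operatorname{Var}(F^u)\,du=2p\sigma.\tag{10}$$

By Lemma A.1, equality holds exactly when $f$ is a function of one frequency with $p_k=p$.

Since $2\sigma$ is the mean distance between two independent copies of $f(Z)$, (10) also shows that $f$ is integrable. All entropies below are thus well defined in $[-\infty,\infty)$.

If $f(Z)$ has a density $\rho$, then $\Phi(f(Z))$ is uniform, so $-\mathbb E\log[\Phi(1-\Phi)](f(Z))=2$. Jensen's inequality gives

$$H_{\rm Sh}(f)=2+\mathbb E\log\frac{\Phi(1-\Phi)}\rho(f(Z))\le2+\log\sigma.\tag{11}$$

Equality holds exactly when $\Phi'=\Phi(1-\Phi)/\sigma$ almost everywhere, that is, when $f(Z)$ is logistic with scale $\sigma$.

The joint entropy is at most the sum of the marginal entropies. When it is finite, equality holds exactly for independent outputs. Combining this with (10) and (11), we get

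$$L(h)\ge\sum_{i=1}^N\Big(\frac{2p\sigma_i}\tau-2-\log\sigma_i\Big)\ge-N\Big(1+\log\frac\tau{2p}\Big).$$

Equality holds throughout exactly under the conditions stated in part 1.

It remains to attain the bound. Every atomless law on $\mathbb R^{n_k}$ is isomorphic, up to null sets, to the law of an infinite sequence of fair bits. Take $k$ with $p_k=p$ and split its bits into $N$ infinite subsequences. Read each as a uniform variable and apply the logistic quantile function of scale $\tau/(2p)$. This gives a minimizer $h^*$.

**Part 2.** Suppose that all $p_k$ are equal. Choose $N_k\ge1$ with $\sum_kN_k=N$, and split the bits of each $Z_k$ into $N_k$ outputs as above. This gives an injective global minimizer.

Every minimizer among injective encoders is therefore a global minimizer, and by part 1 it has the form $(\phi_1(z_1),\dots,\phi_m(z_m))$. By Fubini's theorem, a set of full measure on which it is injective has a full-measure slice in each direction $k$. So each $\phi_k$ is injective up to a null set.

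Suppose next that the $p_k$ are not all equal. Every global minimizer then ignores some atomless factor, so none is injective. It suffices to show that injective encoders have the same infimum.

For each $n$, distribute all bits of all factors bijectively among the $N$ outputs, keeping the first $n$ bits of each output as in $h^*$. The resulting encoders $h^{(n)}$ are injective and have the same output law as $h^*$. They converge to $h^*$ almost surely, and hence in $L^1$ by uniform integrability. Since $X$ and $X'$ have the same law, $L(h^{(n)})\to L(h^*)$. ∎

## E Proof of Proposition 4.1

The steps generate the group, so every nontrivial cut is crossed with positive probability. As in Appendix B, $L$ has a unique minimizer $d$ on $\mathcal C$.

This minimizer is positive off the diagonal. Otherwise, adding $\epsilon$ times a cut that separates two points at distance zero would gain order $\epsilon^\alpha$ at cost $O(\epsilon)$. The loss is invariant under translations, so by uniqueness $d$ is translation invariant.

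Let $\iota_k$ embed $V_k$ as the $k$th axis, and put

$$\bar d(z,y)=\sum_kd(\iota_kz_k,\iota_ky_k).$$

Restricting the cuts of $d$ to the axes shows that $\bar d$ is additive. Translation invariance and the triangle inequality give $\bar d\ge d$, with equality on pairs that differ in at most one factor.

Thus $\bar d$ has the same alignment term as $d$ and no smaller value of $H_\alpha$. Uniqueness gives $d=\bar d$, and Lemma A.2 completes the proof. ∎
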